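# On Local Maxima of Discriminative Bayesian Network Classifiers and the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional likelihood of a Bayesian network classifier is known to be free of non-global local maxima when the canonical graph of the network is perfect. We ask how many classes are needed before any other structure can have such a maximum. With two classes it never happens, whatever the structure and the (complete) data: every local maximum is a global maximum of the corresponding logistic regression. More generally, we attach to each structure an easily computed number $\omega\ge1$. Non-global local maxima are excluded for all features with at least $n$ values if and only if there are at most $n^\omega$ classes. Up to this threshold, every non-optimal stationary point is a strict saddle. Beyond it, the ordinary maximum likelihood estimate can itself be a non-global local maximum. We also settle the three-node collider for all cardinalities. Its binary version, published as an example with non-global local maxima, turns out to have none, but a three-class version does.

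**Keywords:** Bayesian classifiers, conditional likelihood, local maxima, logistic regression

## 1. Introduction

The parameters of a Bayesian network classifier are often learned by local optimization of the conditional likelihood (Greiner and Zhou, 2002). Roos et al. (2005), following Wettig et al. (2003), proved that this problem is a logistic regression whenever a canonical version of the graph is perfect, so that all local maxima are then global. They also stated that non-global local maxima can occur otherwise, and offered a network of three binary variables as the example. These results concern the graph alone. In this paper we ask what role the *number of classes* plays. We find that an imperfect graph is not enough to create a non-global local maximum. The classes must also outnumber the joint values of certain cliques of features.

Section 2 fixes notation. In Section 3 we identify these cliques and present our main results. Theorem 1 shows that if the number of classes is at most an explicit quantity, the *capacity* of the network, then every local maximum is an optimal logistic regression. This holds even though the network may represent only part of the logistic model. The capacity is always at least two. Theorem 2 constructs non-global local maxima when there are more classes. Together they give an exact threshold for every structure (Theorem 3). Perfect canonical graphs are precisely those for which the threshold is infinite.

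Section 4 treats the boundary of the parameter space and gradient ascent. It also explains why the binary example of Roos et al. has local *suprema*, approached at the boundary, but no local maximum.

Later work on optimizing these classifiers has used the perfectness condition for maximum margin training (Guo et al., 2005) and compared parameterizations (Feelders and Ivanovs, 2006; Zaidi et al., 2017). Varando et al. (2015, 2018) study which decision functions are representable, also for imperfect graphs. We know of no earlier result that excludes non-global local maxima for an imperfect canonical graph. The proof of Theorem 1 moves the parameters without changing the classifier and compares the resulting stationarity conditions. This device was used for deep linear networks by Laurent and von Brecht (2018), and a related second-order argument appears in low-rank semidefinite optimization (Journée et al., 2010). Our contribution is to find such moves for arbitrary Bayesian networks and to prove the matching converse.

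## 2. Bayesian Network Classifiers

### 2.1. Preliminaries and Notation

Let $\mathcal B$ be a directed acyclic graph (DAG) on variables $X_0,\dots,X_M$, which we identify with their indices. Variable $X_i$ takes values in $\{1,\dots,n_i\}$, with $n_i\ge2$. The class variable is $X_0$, and $k:=n_0$. The other variables are the features, with configuration $x_{-0}$. We write $\mathrm{Pa}_i$ for the parents of $i$ and $\mathrm{Fa}_i:=\mathrm{Pa}_i\cup\{i\}$ for its family. A parameter vector $\theta$ consists of conditional probability tables and defines
$$P_\theta(x)=\prod_{i=0}^M\theta_{x_i\mid x_{\mathrm{Pa}_i}}.$$
As in Roos et al. (2005), parameters are strictly positive, except in Section 4.2. The *classifier* of $\theta$ is $P_\theta(x_0\mid x_{-0})$.

Data are complete and are described by counts $N(x)$. For any function $F$ of $x$, we write $F(x_V)$ for its margin on a set $V$, obtained by summing out the other variables. The conditional log-likelihood is
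$$CLL(\theta):=\sum_xN(x)\ln P_\theta(x_0\mid x_{-0}).$$
Local maxima need not be strict. We call a local maximum *spurious* if some other parameter vector has a larger value. A structure with given cardinalities is *benign* if no data set produces a spurious local maximum.

A *clique* is a set of pairwise adjacent nodes, and a DAG is *perfect* if all its parent sets are cliques. The *canonical graph* $\mathcal B^*$ is obtained by restricting $\mathcal B$ to $X_0$ and its Markov blanket and adding arcs, without creating cycles, until $\mathrm{Pa}_0$ is a clique. We use the following standard fact.

**Proposition 1.** (Lauritzen, 1996) A distribution factorizes according to a perfect DAG if and only if it is a product of non-negative functions of the cliques of that DAG.

### 2.2. Residuals and Logistic Regression

The *residual* of a classifier is
$$R(x):=N(x)-N(x_{-0})P_\theta(x_0\mid x_{-0}).$$
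It sums to zero over the class, so its margin on any set of features vanishes.

We take derivatives in the unconstrained coordinates $\xi$ given by $\theta_{x_i\mid x_{\mathrm{Pa}_i}}\propto\exp\xi_i(x_{\mathrm{Fa}_i})$. Since $d\,CLL=\sum_xR(x)\,d\ln P_\theta(x)$, we have
$$\frac{\partial\,CLL}{\partial\xi_i(x_{\mathrm{Fa}_i})}=R(x_{\mathrm{Fa}_i})-R(x_{\mathrm{Pa}_i})\,\theta_{x_i\mid x_{\mathrm{Pa}_i}}.\tag{1}$$

The *logistic model* of $\mathcal B$ consists of the classifiers proportional to $\exp\sum_{i:\,0\in\mathrm{Fa}_i}\beta_i(x_{\mathrm{Fa}_i})$, with arbitrary real $\beta$. It contains all classifiers of the network. Its log-likelihood is concave in $\beta$ and has partial derivatives $R(x_{\mathrm{Fa}_i})$. Hence a classifier of the network is optimal in the logistic model if and only if
$$R(x_{\mathrm{Fa}_i})=0\quad\text{for all }i\text{ and all }x_{\mathrm{Fa}_i}.\tag{2}$$
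We then call it a *logistic fit*. A logistic fit is in particular a global maximum of $CLL$.

## 3. Theoretical Results

### 3.1. The Capacity of a Network

By (1), a stationary point satisfies (2) as soon as the residual vanishes on all parent sets. This is automatic for a parent set that lies inside a family on which the residual vanishes. We single out the parent sets for which that argument is unavailable.

**Definition 1.** A child $i$ of the class is *exposed* if there is no $j\in\mathrm{Pa}_i$ with $\mathrm{Pa}_i\subseteq\mathrm{Fa}_j$. A *base* is a set $W$ that is maximal under inclusion among the parent sets of exposed nodes. Its *block* is $D=D(W):=\{i:W\subseteq\mathrm{Pa}_i\}$. For $i\in D$ put
$$K_i:=\mathrm{Fa}_i\setminus W,\qquad w_i:=\prod_{j\in K_i}n_j,\qquad w(W):=\max_{i\in D}w_i.$$
The *capacity* $\kappa$ and the *exponent* $\omega$ are
$$\kappa:=\min_W w(W),\qquad\omega:=\min_W\max_{i\in D(W)}|K_i|,$$
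where $W$ ranges over the bases. Both are infinite if there is no base.

The exponent depends only on the graph. The capacity is at least the smallest cardinality of an exposed node, and $\kappa\ge n^\omega$ if all features have at least $n$ values.

**Example 1.** The collider $X_0\to X_2\leftarrow X_1$ has the single base $\{0,1\}$, with $\kappa=n_2$ and $\omega=1$. Now add a node $X_3$.

- If its parents are $\{0,1\}$, then $\kappa=\max(n_2,n_3)$ and $\omega=1$.
- If its parents are $\{0,1,2\}$, then $\kappa=n_2n_3$ and $\omega=2$.
- If its parents are $\{0,1,4\}$, where $X_4$ is a new root, then $\{0,1\}$ is no longer a base and $\kappa=n_3$. ◇

**Lemma 1.** There is no base if and only if $\mathcal B^*$ is perfect. For a base $W$ with block $D$:

(i) No node outside $D$ has a family containing $W$.

(ii) For $i\in D$, either $\mathrm{Pa}_i=W$, or $\mathrm{Pa}_i\subseteq\mathrm{Fa}_j$ for some $j\in D\cap\mathrm{Pa}_i$.

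(iii) Each $K_i$ is a clique contained in $D$. In particular, the DAG induced on $D$ is perfect.

(iv) In some topological order, the nodes of $D$ are consecutive and come after $W$.

*Proof.* Suppose $\mathcal B^*$ is perfect and $i$ is a child of $0$. Then $\mathrm{Pa}_i$ lies in the $\mathcal B^*$-family of its last member $j$. Since $0\in\mathrm{Pa}_i$, node $j$ is $0$ or a child of $0$, and so has the same family in $\mathcal B$. Thus $i$ is not exposed.

Conversely, suppose no node is exposed. Starting from $\mathrm{Fa}_0$, induction shows that the families of all children of $0$ are cliques in $\mathcal B^*$. Every feature in $\mathcal B^*$ is then a parent or a child of $0$. By acyclicity, the $\mathcal B^*$-parents of a parent of $0$ lie in the clique $\mathrm{Pa}_0$. So $\mathcal B^*$ is perfect.

For (i), if $W\subseteq\mathrm{Fa}_j$ and $j\notin D$, then $j\in W$, which is impossible for the parent set of an exposed node. For (ii), if $\mathrm{Pa}_i\ne W$, then $i$ is not exposed, by maximality of $W$. So $\mathrm{Pa}_i\subseteq\mathrm{Fa}_j$ for some $j\in\mathrm{Pa}_i$, and $j\in D$ by (i). Item (iii) follows from (ii) by induction. For (iv), list first $W$ and its ancestors, none of which lies in $D$, then $D$, and then the rest. □

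The converse of our first theorem needs one more number. A *cover* of the block is a list of configurations of $D$ in which, for each $i\in D$, every configuration of $K_i$ appears. In design theory such a list is called a covering array. Let $\gamma(W)$ be the least length of a cover. Clearly $\gamma(W)\ge w(W)$.

**Lemma 2.** If every $w_i$ divides $w(W)$, then $\gamma(W)=w(W)$. This applies if the nodes of $D$ have equal cardinalities, and also if $D$ is a clique.

*Proof.* Fill in an array with $w(W)$ rows, one column at a time in topological order, so that all configurations of each $K_i$ occur equally often. By Lemma 1(ii), $K_i\setminus\{i\}$ is empty or lies in an earlier $K_j$. Each of its configurations therefore occupies $n_i\,w(W)/w_i$ rows, and these can be shared equally among the values of $X_i$. □

### 3.2. Main Results

**Theorem 1.** Let $k\le\kappa$. For any data, every point at which $CLL$ has zero gradient and a negative semidefinite Hessian is a logistic fit. In particular, the network is benign.

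*Proof.* Let $\theta$ be such a point, with Hessian $H$ and residual $R$. Fix a base $W=\{0\}\cup U$ with block $D$. We write $c$, $u$ and $y$ for configurations of $X_0$, $U$ and $D$. By Lemma 1(iii) and (iv), $P_\theta(y\mid c,u)$ is the product of the tables of $D$.

Consider any smooth curve $\theta(t)$ with $\theta(0)=\theta$ along which the classifier is constant. Then $R$ and $CLL$ are constant along it. Differentiating $CLL$ twice gives $\xi'(0)^{\top}H\xi'(0)=0$. Since $H$ is semidefinite, $H\xi'(0)=0$. The gradient (1) at $\theta(t)$ is therefore $O(t^2)$. We claim that for all $i\in D$,
$$R(c,u,y_{K_i})=R(c,u)\,P_{\theta(t)}(y_{K_i}\mid c,u)+O(t^2).\tag{3}$$
If $\mathrm{Pa}_i=W$, this is (1). Otherwise take $j$ as in Lemma 1(ii), marginalize the identity for $j$ to $\mathrm{Pa}_i$, multiply by the table of $i$, and use (1).

Next we show that $R(c,u)=0$. Fix $u$ and suppose that the vector $R(\cdot,u)$ is non-zero. Choose $K=K_i$ with $w_i\ge k$. Summing (3) over $c$ at $t=0$ gives
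$$\sum_cR(c,u)P_\theta(y_K\mid c,u)=0\quad\text{for all }y_K.$$
The $k\times w_i$ matrix with entries $P_\theta(y_K\mid c,u)$ thus has rank at most $k-1<w_i$. So there is a non-zero function $h$ with
$$\sum_{y_K}P_\theta(y_K\mid c,u)\,h(y_K)=0\quad\text{for all }c.$$

For small $t$ and each $c$, the function $P_\theta(y\mid c,u)(1+t\,h(y_K))$ is a positive distribution. It is a product of functions of cliques of $D$, so by Proposition 1 it factorizes according to the DAG on $D$. Use its conditional probabilities as the tables of $D$ at $(c,u)$, and leave all other parameters unchanged. This defines a smooth curve $\theta(t)$. Along it the joint distribution is multiplied by a factor that does not involve the class, so the classifier is constant. The coefficient of $t$ in (3) now gives
$$R(c,u)\,P_\theta(y_K\mid c,u)\,h(y_K)=0\quad\text{for all }c,\ y_K,$$
a contradiction.

Thus $R$ has zero margin on every base, and hence on the parent set of every exposed node. It also has zero margin on every parent set that does not contain $0$. Every remaining parent set lies in the family of an earlier node. By (1) and induction along a topological order, (2) holds. □

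**Corollary 1.** Every network with two classes is benign. So is every network in which each exposed node has at least as many values as the class.

Our second theorem, proved in the Appendix, goes in the other direction.

**Theorem 2.** Let $W=\{0\}\cup U$ be a base with block $D$. Suppose that one of the following holds:

(a) $k>\gamma(W)$, and $n_j\ge k$ for all $j\in U$;

(b) $k>\gamma(W)$, $D$ is a clique, and $n_j\ge3$ for all $j\in U$;

(c) $k\ge2\gamma(W)$, and no node of $D$ has a child outside $D$.

Then there are data, with all counts positive, for which the maximizer of the joint likelihood is a spurious local maximum of the conditional likelihood.

The two theorems give the answer to our question.

**Theorem 3.** Let $\mathcal B$ be any structure and let $n,k\ge2$. The network with $k$ classes is benign for all feature cardinalities $n_1,\dots,n_M\ge n$ if and only if
$$k\le n^{\omega}.$$

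*Proof.* If $k\le n^\omega$, then $k\le\kappa$ and Theorem 1 applies. Otherwise choose a base $W$ attaining $\omega$. Give the nodes of its block $n$ values, and give all other features $k>n$ values. By Lemma 2, $\gamma(W)=n^\omega<k$, so Theorem 2(a) applies. □

For many networks we also obtain the threshold at fixed cardinalities, from Theorem 1, Theorem 2(b) and Lemma 2.

**Corollary 2.** Suppose that all features have at least three values, and that some base attaining $\kappa$ has a block that is a clique, for instance a single node. Then the network is benign if and only if $k\le\kappa$.

### 3.3. The Three-Node Collider

The smallest imperfect structure can be settled completely. The result also shows that Corollary 2 would be false without its assumption on the cardinalities.

**Proposition 2.** The network $X_0\to X_2\leftarrow X_1$ is benign if and only if
$$k\le\begin{cases}n_2&\text{if }n_1\ge3,\\2n_2-1&\text{if }n_1=2.\end{cases}$$

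*Proof.* Here $\kappa=\gamma(W)=n_2$. By Theorem 1 and Theorem 2(b),(c), it remains to prove that the network is benign when $n_1=2$ and $k<2n_2$.

Take a local maximum. Let $\pi$ be its class distribution, and let $T_u$ be the $k\times n_2$ table of $X_2$ at $X_1=u$. By (1), $R(x_0)=0$, so $\lambda_c:=R(c,u{=}1)=-R(c,u{=}2)$. If $\lambda=0$, then (2) holds and we are done.

Otherwise, summing (1) over the class gives $\lambda^\top T_1=\lambda^\top T_2=0$. The system $T_1h_1=T_2h_2$ then has $2n_2$ unknowns and rank at most $k-1\le2n_2-2$. It therefore has a non-zero solution for which $s:=T_1h_1$ also satisfies $\pi^\top s=0$. For small $t$, the parameters
$$\pi_c(1+ts_c),\qquad T_u(c,y)\,\frac{1+t\,h_u(y)}{1+ts_c}$$
are valid and give the same classifier. They are thus local maxima with the same residual. For a class with $\lambda_c\ne0$, equation (1) determines row $c$ of both tables from the residual. Hence $h_u(y)=s_c$ for all $u$ and $y$. So $h_1$, $h_2$ and $s$ are all equal to one constant, which is zero because $\pi^\top s=0$. This is a contradiction. □

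**Example 2.** Let $(n_0,n_1,n_2)=(3,3,2)$, and let the counts $(N(c,u,1),N(c,u,2))$ be
$$(16,16),\quad(7,1),\quad(1,7)\qquad\text{for }c-u\equiv0,\ 1,\ 2\pmod3.$$
Write $t_{cu}=P_\theta(X_2=1\mid c,u)$ and $q_u=\sum_c\pi_ct_{cu}$. The table of $X_1$ is irrelevant. Apart from its term, $CLL$ is the joint log-likelihood minus $24\sum_u\ln(q_u(1-q_u))$.

At the joint maximum, $\pi$ is uniform, $t_{cu}$ is $\frac12$, $\frac78$ or $\frac18$, and $q_u=\frac12$. So this point is stationary. The Hessian form in $(\pi,t)$ is $-E-F+192\sum_u(dq_u)^2$, where
$$E=\sum_u\Big(128\,dt_{uu}^2+\tfrac{512}7\sum_{c\ne u}dt_{cu}^2\Big),\qquad F=432\sum_cd\pi_c^2,$$
$$dq_u=\tfrac13\sum_cdt_{cu}+\tfrac38(d\pi_{u+1}-d\pi_{u+2}).$$
By the Cauchy–Schwarz inequality,
$$192\sum_u(dq_u)^2\le\Big(\sqrt{\tfrac34E}+\sqrt{\tfrac3{16}F}\Big)^2\le\tfrac{15}{16}(E+F).$$
The point is therefore a local maximum, with $CLL\approx-143.0$. But with $\pi$ uniform and $1-t_{cu}=\varepsilon N(c,u,2)$, the value tends to about $-134.0$ as $\varepsilon\to0$. ◇

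## 4. Technical Issues

### 4.1. Maxima or Suprema?

Theorem 1 does not assert that a maximum exists. It shows that, for $k\le\kappa$, a local maximum exists exactly when the network can represent an optimum of the logistic model.

This explains the conflict with the proof sketched for Theorem 4 of Roos et al. (2005). That proof uses the binary collider. In its final data set all counts are positive, and the class $x_0=x_1$ has a strict majority at each $(x_1,x_2)$. The logistic model is saturated, so a logistic fit reproduces these majorities. A network doing so would satisfy
$$P_\theta(X_0=1\mid X_1=1)>\tfrac12>P_\theta(X_0=1\mid X_1=2),$$
although $X_0$ and $X_1$ are independent. For these data, therefore, there is no local maximum at all.

The step that fails is the claim that the maximum must be attained. If $P_\theta(X_2=2\mid c,X_1=1)$ tends to zero for both classes in a fixed ratio, then $CLL$ stays bounded. The same example contradicts the existence of large-sample maximizers asserted in Proposition 1 of that paper. The local suprema found in the first part of their proof are unaffected. The statement of their Theorem 4 is also true, as Example 2 shows.

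### 4.2. Zero Parameters

For two classes, allowing zero parameters does not create spurious maxima either.

**Proposition 3.** Let $k=2$, and consider all non-negative tables under which every observed vector has positive probability. On this set, every local maximum of $CLL$ satisfies (2) and is global.

*Proof.* Put $R=0$ at unobserved feature vectors. At a local maximum $\theta$, the right-hand side of (1) vanishes. For positive entries this follows by varying them, and for zero entries both terms are zero.

Let $i$ be a child of $0$, and let $u$ be a configuration of its other parents with $R(1,u)=-R(2,u)\ne0$. Summing (1) over the class shows that the two rows $\theta_{\cdot\mid1,u}$ and $\theta_{\cdot\mid2,u}$ are equal. Replace both by the same nearby, different row. The classifier is unchanged on the observed feature vectors, so the new point is a local maximum with the same residual. But (1) determines the row from the residual, a contradiction. Hence $R$ vanishes on all parent sets, and (2) holds.

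The counts $N$ and $N-R$ therefore have the same margins on every family and on the set of all features. The function $CLL$ depends on the counts only through these margins. For $N-R$, the classifier of $\theta$ equals the empirical conditional distribution, so $\theta$ is a global maximum. □

### 4.3. Gradient Ascent

Lee et al. (2019) prove the following. Let $f$ be twice continuously differentiable, with Hessian norm at most $\Lambda$, and run gradient ascent with a constant step size below $1/\Lambda$. Then the starting points from which it converges to a point whose Hessian has a positive eigenvalue form a null set.

In the coordinates $\xi$, each $\ln P_\theta(x)$ has bounded first and second derivatives. The function $CLL$ is a linear combination of these functions and of log-sum-exps of them, so its Hessian is bounded. Theorem 1 thus gives:

**Corollary 3.** Let $k\le\kappa$. For any data, any small enough constant step size and almost every starting point, gradient ascent in $\xi$ either converges to a logistic fit or has no finite limit.

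## 5. Conclusions

Whether a Bayesian network classifier has spurious local maxima depends on the number of classes as well as on the graph. Up to the capacity, every locally optimal network is an optimal logistic regression, even when the two model classes differ. This covers all two-class problems. For features with at least $n$ values, the exact threshold is $n^\omega$ for every structure.

We have not determined the threshold for every individual vector of cardinalities. Corollary 2 and Proposition 2 settle many cases, and the latter shows that a binary parent can raise the threshold above $\kappa$. Our results also leave in place the local suprema at the boundary, so they do not by themselves give an efficient algorithm for imperfect graphs.

## Appendix: Proofs

Fix a base $W=\{0\}\cup U$ with block $D$, and use $c,u,y$ as before. Let $\mathcal E$ be the set of positive distributions of $y$ that factorize according to the DAG on $D$. It contains all positive product distributions. The tables of $D$ can assign an arbitrary member of $\mathcal E$ to each pair $(c,u)$. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

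*Idea of the proof of Theorem 2.* Consider one context $u$. Give some classes distributions concentrated at the entries of a cover, and give the remaining classes the average of these. Then supply data in which the remaining classes are heavily over-represented. Their predicted probability can be increased, but only by a large change of the tables of $D$ (Lemma 3). Finally, arrange the contexts so that the residuals cancel on all other families, so that no other table can help.

**Lemma 3.** Let $A$ be a set of $a\ge1$ classes, with $b:=k-a\ge\gamma(W)$. Put $\lambda_c=b/a$ for $c\in A$ and $\lambda_c=-1$ otherwise. There are $\tau>0$, distributions $P_1,\dots,P_k\in\mathcal E$ and a function $\rho(c,y)$, all rational, with the following properties. Write
$$S=\sum_cP_c,\qquad p(c\mid y)=\frac{P_c(y)}{S(y)},\qquad\nu(c,y)=(1+\tau)P_c(y)+\rho(c,y).$$

(i) We have $\nu>0$ and $\sum_c\rho(c,y)=0$. The functions $\rho(c,\cdot)$ and $\lambda_cP_c$ have the same margin on each $K_i$.

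(ii) Let the distributions $P_c'$ be close enough to $P_c$, and let $\pi$ be close enough to uniform. Then $p'(c\mid y)\propto\pi_cP'_c(y)$ satisfies
$$-\sum_c\lambda_c\,\mathrm{KL}(P_c\|P'_c)\le\Big(1+\frac\tau2\Big)\sum_yS(y)\,\mathrm{KL}\big(p(\cdot\mid y)\,\|\,p'(\cdot\mid y)\big).$$

(iii) There are $\tilde P_c\in\mathcal E$ such that $\tilde p(c\mid y)\propto\tilde P_c(y)$ satisfies $\sum_{c,y}\nu\ln\tilde p>\sum_{c,y}\nu\ln p$.

(iv) If $D$ is a clique, the vectors $p(\cdot\mid y)$ are linearly independent.

*Proof.* Let $d$ denote Hamming distance, and put $g=\ln(k/a)>0$.

*Choice of $\tau$.* For each configuration $y^\circ$ define a competitor by
$$\tilde P_c(y)\propto\zeta^{d(y,y^\circ)}\ \ (c\in A),\qquad\tilde P_c(y)\propto\zeta^{2d(y,y^\circ)}\ \ (c\notin A).$$
As $\zeta\to0$, the value $\ln\tilde p(c\mid y)$ for $c\in A$ tends to $-\ln k$ at $y=y^\circ$, and to $-\ln k+g$ elsewhere. Fix $\zeta$ so that, for every $y^\circ$, these values are within $g/8$ of their limits. Let $C$ bound $|\ln\tilde p(c\mid y)|$ over all $c,y,y^\circ$, and fix a positive rational $\tau\le g/(8C)$.

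*Choice of $P_c$ and $\rho$.* Take a cover $(y^j)_{j\notin A}$, repeating entries if necessary. For a small rational $\varepsilon>0$ set
$$P_j(y)\propto\varepsilon^{d(y,y^j)}\ \ (j\notin A),\qquad Q=\frac1b\sum_{j\notin A}P_j,\qquad P_A(y)=\prod_{i\in D}Q(y_i\mid y_{K_i\setminus\{i\}}).$$
Let $P_c=P_A$ and $\rho(c,\cdot)=(b/a)Q$ for $c\in A$. Let $\rho(j,\cdot)=-P_j$ for $j\notin A$. By Lemma 1(ii) and induction, $P_A$ and $Q$ have the same margin on each $K_i$. Also
$$\nu(c,y)=\tau P_c(y)+\mathbf I_{[c\in A]}\,S(y)/a.\tag{4}$$
This proves (i).

As $\varepsilon\to0$, each $P_j$ with $j\notin A$ tends to a point mass. In contrast, $P_A$ tends to a strictly positive distribution, because the $y^j$ form a cover. For any function $f$ of $y$, with $r=\max f-\min f$,
$$\mathrm{Var}_{P_j}f\le(1-P_j(y^j))\,r^2,\qquad\mathrm{Var}_{P_A}f\ge\tfrac12r^2\min_yP_A(y).$$
So for small $\varepsilon$, all $j\notin A$ and all $f$,
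$$\mathrm{Var}_{P_j}f\le\eta\,\mathrm{Var}_{P_A}f,\qquad\text{where }\eta:=\frac1{2k^2(1+4/\tau)}.\tag{5}$$
If $D$ is a clique, then $D=K_i$ for its last node, and the cover contains every $y$. The limiting rows of the matrix $(P_c(y))$ then include all unit vectors, so (iv) holds for small $\varepsilon$. Fix $\varepsilon$ accordingly.

*Proof of (ii).* For a fixed positive distribution $q$, a distribution $q'\to q$ and $\delta=\ln(q'/q)$, we have
$$\mathrm{KL}(q\|q')=\mathrm E_q[e^\delta-1-\delta]=(\tfrac12+o(1))\,\mathrm E_q\delta^2=(\tfrac12+o(1))\,\mathrm{Var}_q\delta.\tag{6}$$
The last step uses $\mathrm E_q\delta=-\mathrm{KL}(q\|q')$.

Put $\delta_c=\ln(P_c'/P_c)$ and $\mu=\ln(\sum_c\pi_cP_c'/S)$. Then
$$\ln\frac{p'(c\mid y)}{p(c\mid y)}=\delta_c(y)-\mu(y)+\ln\pi_c.$$
Let $\alpha_c=\mathrm{Var}_{P_c}\delta_c$ and $\beta_c=\mathrm{Var}_{P_c}(\delta_c-\mu)$. Since $S(y)p(c\mid y)=P_c(y)$, and a second moment is at least the variance, (6) gives
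$$\mathrm{KL}(P_c\|P'_c)=(\tfrac12+o(1))\alpha_c,\qquad\sum_yS(y)\,\mathrm{KL}(p\|p')\ge(\tfrac12-o(1))\sum_c\beta_c.\tag{7}$$

Fix $c_0\in A$. For $j\notin A$, (5) gives
$$\alpha_j\le(1+\tfrac\tau4)\beta_j+(1+\tfrac4\tau)\mathrm{Var}_{P_j}\mu\le(1+\tfrac\tau4)\beta_j+2\eta(1+\tfrac4\tau)(\alpha_{c_0}+\beta_{c_0}).$$
Summing over $j$,
$$\sum_{j\notin A}\alpha_j\le(1+\tfrac\tau4)\sum_c\beta_c+\frac{\alpha_{c_0}}k.$$
On the left of (ii), class $c_0$ has coefficient $-b/a<-1/k$, which absorbs the last term. So (ii) follows from (7).

*Proof of (iii).* Since $\sum_yS(y)=k$, equation (4) and Jensen's inequality give
$$\sum_{c,y}\nu\ln p\le\sum_yS(y)\ln\frac{P_A(y)}{S(y)}\le-k\ln k.$$
Choose $y^\circ$ with $S(y^\circ)\le k/2$. By (4), its competitor satisfies
$$\sum_{c,y}\nu\ln\tilde p\ge-\tau kC-k\ln k+(k-S(y^\circ))g-\frac{kg}8\ge-k\ln k+\frac{kg}4.\qquad\square$$

*Proof of Theorem 2.* Order the nodes as in Lemma 1(iv). Let $v$ be the configuration of the features before $D$, so that $v$ includes $u$. Let $z$ be the configuration of the features after $D$, and let $Z\ge1$ be the number of values of $z$.

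*Part I: the data.* We assign to each context $u$ a triple $(P^u_c,\rho^u,L_u)$. In cases (a) and (b), apply Lemma 3 with $A$ a single class.

- In case (a), each $u\in\{1,\dots,k\}^U$ is *active*. With $\sigma=\sum_ju_j$, it receives $(P_{c+\sigma},\ \rho(c+\sigma,\cdot),\ 1+\tau)$, class indices being taken modulo $k$.
- In case (b), each $u\in\{1,2\}^U$ with even sum is *active* and receives $(P_c,\rho,1+\tau)$. Each $u\in\{1,2\}^U$ with odd sum is *opposed* and receives $(P_c,-\rho,L)$.
- In case (c), split the classes into sets $A$ and $A'$ of sizes $a,b\ge\gamma(W)$. Each $u\in\{1,2\}^U$ is *active*. If its sum is even, it receives $(P_c,\ \rho/b,\ (1+\tau)/b)$ from Lemma 3 applied to $A$. If its sum is odd, it receives $(P_c,\ \rho/a,\ (1+\tau)/a)$ from Lemma 3 applied to $A'$.

All other contexts are *idle* and receive uniform distributions, $\rho^u=0$ and $L_u=L$. Here $L$ is a large integer, to be fixed below. Define $S^u$ and $p^u$ from the $P_c^u$ as in Lemma 3, and put $\lambda^u_c=\sum_y\rho^u(c,y)$. In case (c), the vectors $\lambda^u$ of even and odd contexts are negatives of each other. Set
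$$N(c,v,y,z)=L_uP^u_c(y)+R(c,v,y,z),\qquad R(c,v,y,z):=\rho^u(c,y).$$
For large $L$ these counts are positive and rational. Multiplying them by a common denominator gives a data set and only rescales $CLL$.

The function $R$ has zero margin on $\mathrm{Fa}_i$ for every $i\notin D$. Indeed, by Lemma 1(i), this family omits $0$ or some $j\in U$. The sum of $R$ over the class is zero. In cases (a) and (b), so is its sum over $u_j$. In case (c), its sum over $(u_j,y)$ is zero, and $\mathrm{Fa}_i$ is disjoint from $D$.

Let $\theta^*$ maximize the joint likelihood, so that its tables are the conditional frequencies of $N$. By Lemma 3(i), $P_{\theta^*}(y\mid c,u)=P_c^u(y)$. The other tables are the conditional frequencies of $N-R$. Thus the class table is uniform, the other tables before $D$ do not depend on the class, and the tables after $D$ are uniform. The classifier of $\theta^*$ is therefore $p^u(c\mid y)$.

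*Part II: $\theta^*$ is not a global maximum.* In one active context, replace the distributions $P^u_c$ by the competitors of Lemma 3(iii). This increases the contribution of that context to $CLL$ and leaves all others unchanged.

*Part III: $\theta^*$ is a local maximum.* For $\theta$ near $\theta^*$, define
$$J_v=-\sum_c\lambda^u_c\,\mathrm{KL}\big(P^u_c\,\|\,P_\theta(\cdot\mid c,u)\big),\qquad\Gamma_v=\sum_yS^u(y)\,\mathrm{KL}\big(p^u(\cdot\mid y)\,\|\,P_\theta(\cdot\mid v,y)\big).$$
The divergences in $J_v$ are between distributions of $y$, and those in $\Gamma_v$ are between distributions of the class. Write $N=R+(N-R)$. Since $R$ sums to zero over the class,
$$CLL(\theta)-CLL(\theta^*)=\sum_xR(x)\ln\frac{P_\theta(x)}{P_{\theta^*}(x)}-\sum_{v,y,z}L_uS^u(y)\,\mathrm{KL}\big(p^u(\cdot\mid y)\,\|\,P_\theta(\cdot\mid v,y,z)\big).$$

In the first sum, the factors outside $D$ contribute nothing, by Part I. The remaining logarithm is a sum of functions of $(c,u,y_{K_i})$. By Lemma 3(i), the first sum therefore equals $Z\sum_vJ_v$.

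For the second sum, note that $P_\theta(\cdot\mid v,y)$ is the mixture of the $P_\theta(\cdot\mid v,y,z)$ with weights $P_\theta(z\mid v,y)$. These weights tend to $1/Z$ as $\theta\to\theta^*$. Convexity of $\mathrm{KL}$ gives
$$\frac{CLL(\theta)-CLL(\theta^*)}Z\le\sum_v\big[J_v-(1-o(1))L_u\Gamma_v\big].\tag{8}$$

We have $P_\theta(c\mid v,y)\propto\pi_v(c)P_\theta(y\mid c,u)$, where $\pi_v(c):=P_\theta(c\mid v)$ tends to $1/k$. By Lemma 3(ii), every active term of (8) is non-positive near $\theta^*$. So is every idle term, since there $J_v=0$. This finishes cases (a) and (c).

In case (b), let $G^2$ be the sum of $\Gamma_v$ over all idle and opposed $v$. We show that $J_v=O(G^2)$ for opposed $v$, with constants that do not depend on $L$.

By Pinsker's inequality, $P_\theta(c\mid v,y)=p^u(c\mid y)+O(G)$ at idle and opposed $v$. At idle $v$, averaging over $y$ gives
$$\pi_v(c)=1/k+O(G).\tag{9}$$
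By Lemma 1(i), $\ln(\pi_v(c)/\pi_v(c'))$ is a sum of functions of $v$, each of which ignores some variable in $U$. Take an opposed $v$, and for $I\subseteq U$ let $v^I$ be $v$ with the coordinates in $I$ reset to $3$. Then
$$\sum_{I\subseteq U}(-1)^{|I|}\ln\frac{\pi_{v^I}(c)}{\pi_{v^I}(c')}=0.$$
Every $v^I$ with $I\ne\emptyset$ is idle. So (9) also holds at opposed $v$.

At such a $v$ we now have
$$\sum_yp(c\mid y)P_\theta(y\mid v)=\pi_v(c)+O(G)=\frac1k+O(G)=\sum_yp(c\mid y)\frac{S(y)}k+O(G).$$
By Lemma 3(iv), $P_\theta(y\mid v)=S(y)/k+O(G)$. Bayes' rule then gives
$$P_\theta(y\mid c,u)=\frac{P_\theta(c\mid v,y)P_\theta(y\mid v)}{\pi_v(c)}=P_c(y)+O(G).$$
Hence $J_v=O(G^2)$ by (6).

The idle and opposed terms of (8) therefore sum to at most $(C'-(1-o(1))L)\,G^2$, for a constant $C'$ independent of $L$. For $L>2C'$ this is non-positive near $\theta^*$. □

## References

Feelders, A., & Ivanovs, J. (2006). Discriminative scoring of Bayesian network classifiers: a comparative study. In *Proceedings of the Third European Workshop on Probabilistic Graphical Models*.

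Greiner, R., & Zhou, W. (2002). Structural extension to logistic regression: discriminative parameter learning of belief net classifiers. In *Proceedings of the Eighteenth National Conference on Artificial Intelligence* (pp. 167–173).

Guo, Y., Wilkinson, D., & Schuurmans, D. (2005). Maximum margin Bayesian networks. In *Proceedings of the Twenty-First Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1382.

Journée, M., Bach, F., Absil, P.-A., & Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization, 20*, 2327–2351.

Laurent, T., & von Brecht, J. (2018). Deep linear networks with arbitrary loss: all local minima are global. In *Proceedings of the Thirty-Fifth International Conference on Machine Learning*. arXiv:1712.01473.

Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.

Lee, J., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M., & Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming, 176*, 311–337.

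Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. (2005). On discriminative Bayesian network classifiers and logistic regression. *Machine Learning, 59*, 267–296.

Varando, G., Bielza, C., & Larrañaga, P. (2015). Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research, 16*, 2725–2749.

Varando, G., Bielza, C., Larrañaga, P., & Riccomagno, E. (2018). Markov property in generative classifiers. arXiv:1811.04759.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P., & Tirri, H. (2003). When discriminative learning of Bayesian network parameters is easy. In *Proceedings of the Eighteenth International Joint Conference on Artificial Intelligence* (pp. 491–496).

Zaidi, N., Webb, G., Carman, M., Petitjean, F., Buntine, W., Hynes, M., & De Sterck, H. (2017). Efficient parameter learning of Bayesian network classifiers. *Machine Learning, 106*, 1289–1329.
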